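# A Short Closed-Loop Analysis of Sub-Gaussian Stochastic MPC with Bounded Inputs, Convex Constraints, or LQR Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the closed-loop theorem of Ao et al. for stochastic output-feedback Model Predictive Control (MPC). We consider linear systems whose process and measurement noise are jointly conditionally sub-Gaussian. Stabilizing gains, standard terminal conditions and a feasible start then give recursive feasibility and chance constraint satisfaction. For quadratic costs, we prove the average cost bound if the input set is bounded, the constraint and terminal sets are convex, or the feedback and terminal cost come from the linear-quadratic regulator (LQR). The first case is the setting of the argument on which the original proof relies. Our proof follows the nominal cost of the optimal plan instead of the optimal value, which reduces the bound to expanding a square and telescoping. Two examples show that the theorem as printed, without the joint noise condition and without any such alternative, is false.

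## 1 Introduction

A controller for a safety-critical system with unbounded noise must remain well defined after every noise realization. Indirect-feedback stochastic MPC achieves this by constraining a nominal trajectory and letting measurements enter only through the objective [3,9]. Ao et al. extended this method to sub-Gaussian noise with time-varying distributions. Their main result [1, Theorem 3] asserts recursive feasibility, chance constraint satisfaction, and a bound on the average cost that vanishes with the noise.

The cost bound is the difficult part. With state feedback and independent zero-mean noise, one computes the expected change of the optimal value, and the cross terms vanish [3]. With a general observer they do not. Ao et al. therefore follow Köhler and Zeilinger [7, Theorem 2], whose argument has three steps:

1. Derive a perturbed decrease inequality for the optimal value, with a free parameter.
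2. Bound the optimal value from above, using compactness of the input set.
3. Tune the parameter to the noise level.

In [1], this is combined with an analysis of the observer update and a moment bound obtained by integrating a tail estimate.

Among later works, Schießl et al. derive performance bounds using stochastic dissipativity [11]. Sun et al. write the indirect-feedback objective in the form used below, and prove feasibility and risk constraint satisfaction [12]. Telescoping the nominal cost is standard when that cost is itself the objective [6,10]. Our observation is that it also works for indirect feedback. The objective is the squared norm of the nominal plan plus an offset, so re-optimization can increase the nominal cost only by an amount controlled by that offset. We are not aware of an earlier use of this argument for the present problem.

Our contributions are the following:

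- **(i)** A proof of the cost bound for bounded inputs that needs no recursion or upper bound for the optimal value, no tuning parameter, no separate analysis of the observer update, and no tail integration.
- **(ii)** The same proof for unbounded input sets, under convex constraints or the LQR design, where the bound is quadratic in the noise level.
- **(iii)** Two counterexamples to the printed statement. They show that the joint noise condition and the bounded input set, both used implicitly in [1], cannot simply be omitted.

The feasibility argument is the usual one [3,10], and the probabilistic tools are known. We prove them as well, so no result of [1] or [7] is used.

*Notation:* We write $\|x\|_V^2=x^\top Vx$ for $V\succeq0$, and $V^\dagger$ for the pseudo-inverse. The Pontryagin difference is $\mathcal A\ominus\mathcal E=\{a: a+\mathcal E\subseteq\mathcal A\}$. A function is of class $\mathcal K_\infty$ if it is an increasing bijection of $[0,\infty)$.

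## 2 Problem statement

The system and the chance constraints are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\epsilon_t, \tag{1}$$

$$\Pr\{x_t\in\mathcal X,\ u_t\in\mathcal U\}\ge1-\delta\qquad\forall t\in\mathbb N, \tag{2}$$

with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $\delta\in(0,1)$.

**Definition 1 (Matrix variance proxy [1]).** For $\Sigma\succeq0$, we write $X\sim\mathcal{SG}(\mu,\Sigma)$ if

$$\mathbb E\exp\big(\lambda^\top(X-\mu)\big)\le\exp\big(\|\lambda\|_\Sigma^2/2\big)\qquad\text{for all }\lambda .$$

**Assumption 1.** We have $x_0\sim\mathcal{SG}(\mu_0,\sigma_0^2I)$. For every $t$, conditionally on $x_0,w_{0:t-1},\epsilon_{0:t-1}$,

$$(w_t,\epsilon_t)\sim\mathcal{SG}\big(0,\operatorname{diag}(\sigma_w^2I,\sigma_\epsilon^2I)\big).$$

The noise distributions may depend on time and on the past.

**Remark 1.** In [1], the conditional bound is stated for $w_t$ and $\epsilon_t$ separately. Their proxies are then added, which requires the joint bound above; see Section 5.1. The two versions agree if $w_t$ and $\epsilon_t$ are conditionally independent. In general, the Cauchy–Schwarz inequality shows that the separate bounds imply Assumption 1 with $\sqrt2\sigma_w$ and $\sqrt2\sigma_\epsilon$.

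## 3 Method

We need one probabilistic lemma and one geometric lemma.

### 3.1 Confidence and moment bounds

Let $g(s)=e^s/(1+s)$, an increasing bijection from $[0,\infty)$ to $[1,\infty)$.

**Lemma 1.** *Let $X\sim\mathcal{SG}(0,\Sigma)$ in $\mathbb R^n$. Then:*

- *a. $\mathbb E[XX^\top]\preceq\Sigma$. In particular, $X\in\operatorname{range}\Sigma$ almost surely.*
- *b. $\Pr\{h^\top X>\|h\|_\Sigma\sqrt{2\ln(1/\delta)}\}\le\delta$ for every $h\in\mathbb R^n$.*
- *c. $\Pr\{\|X\|_{\Sigma^\dagger}^2\ge n(1+s)\}\le g(s)^{-n/2}$ for every $s>0$.*

*Proof.* For a, average the defining inequality at $\pm r\lambda$ to get

$$1+\tfrac{r^2}{2}\,\mathbb E(\lambda^\top X)^2\le\mathbb E\cosh(r\lambda^\top X)\le e^{r^2\|\lambda\|_\Sigma^2/2}.$$

Subtract $1$, divide by $r^2$, and let $r\to0$.

For b, apply Markov's inequality to $e^{\lambda^\top X}$ with $\lambda=h\sqrt{2\ln(1/\delta)}/\|h\|_\Sigma$. If $\|h\|_\Sigma=0$, use a instead.

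For c, let $\theta=s/(1+s)$ and let $G\sim\mathcal N(0,\theta\Sigma^\dagger)$ be independent of $X$. Integrating $e^{G^\top X}$ in both orders gives

$$\mathbb E\,e^{\theta\|X\|_{\Sigma^\dagger}^2/2}=\mathbb E\,e^{G^\top X}\le\mathbb E\,e^{\|G\|_\Sigma^2/2}=(1-\theta)^{-\operatorname{rank}(\Sigma)/2}\le(1+s)^{n/2}.$$

Now apply Markov's inequality at the level $e^{ns/2}$. ∎

With $\tau^2=n(1+s)$, the bound in c equals $(e/n)^{n/2}\tau^ne^{-\tau^2/2}$. This is the elliptical bound of [1, Theorem 2], here also for singular $\Sigma$. The Gaussian linearization in its proof is the one used by Hsu, Kakade and Zhang [5]. See [8] for a different approach.

### 3.2 Minimizing a norm with an offset

The following is a form of the standard inequalities for nearest points.

**Lemma 2.** *Let $\mathcal F$ be a subset of a real inner product space with norm $\|\cdot\|_\star$. Suppose that $p$ minimizes $\|\cdot+f\|_\star$ over $\mathcal F$. Then every $q\in\mathcal F$ satisfies*

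$$\|p\|_\star^2-\|q\|_\star^2\le2\langle f,q-p\rangle .$$

*If $\mathcal F$ is convex, then also $\|p\|_\star^2-\|q\|_\star^2\le\|f\|_\star^2$.*

*Proof.* Expanding $\|p+f\|_\star^2\le\|q+f\|_\star^2$ gives the first claim. If $\mathcal F$ is convex, first-order optimality gives $\langle p+f,d\rangle\ge0$ for $d=q-p$. Hence

$$\|p\|_\star^2-\|q\|_\star^2=-2\langle p,d\rangle-\|d\|_\star^2\le2\langle f,d\rangle-\|d\|_\star^2\le\|f\|_\star^2. \qquad ∎$$

## 4 Sub-Gaussian stochastic MPC

We now recall the controller of [1,9] and prove its closed-loop properties.

### 4.1 Estimator and feedback

Fix gains $K,L$ such that $A_K:=A+BK$ and $A-LCA$ are Schur stable. Starting from $z_0=\hat x_0=\mu_0$, the nominal state, the estimate and the input are

$$\begin{aligned}
z_{t+1}&=Az_t+Bv_t,\\
\hat x_{t+1}&=A\hat x_t+Bu_t+L\big(y_{t+1}-C(A\hat x_t+Bu_t)\big),\\
u_t&=v_t+K\eta_t,\qquad \eta_t:=\hat x_t-z_t .
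\end{aligned}\tag{3}$$

Whatever the nominal inputs $v_t$ are, the error $e_t=(x_t-\hat x_t,\ x_t-z_t)$ obeys

$$e_{t+1}=A^ee_t+B_1^ew_t+B_2^e\epsilon_{t+1},\qquad (x_t,u_t)=(z_t,v_t)+K^ee_t, \tag{4}$$

where

$$A^e=\begin{bmatrix}A-LCA&0\\-BK&A_K\end{bmatrix},\quad
B_1^e=\begin{bmatrix}I-LC\\ I\end{bmatrix},\quad
B_2^e=\begin{bmatrix}-L\\0\end{bmatrix},\quad
K^e=\begin{bmatrix}0&I\\-K&K\end{bmatrix}.$$

### 4.2 Probabilistic reachable sets

Define

$$\Sigma_0=\sigma_0^2\begin{bmatrix}I&I\\I&I\end{bmatrix},\qquad
\Sigma_{t+1}=A^e\Sigma_tA^{e\top}+\sigma_w^2B_1^eB_1^{e\top}+\sigma_\epsilon^2B_2^eB_2^{e\top}, \tag{5}$$

and put $S_t=K^e\Sigma_tK^{e\top}$. Let $\mathcal E_t$ be either of the sets

$$\big\{\xi:\ h^\top\xi\le\|h\|_{S_t}\sqrt{2\ln(1/\delta)}\big\},$$

$$\big\{\xi:\ M\xi\in\operatorname{range}W_t,\ \ \|M\xi\|^2_{W_t^\dagger}\le n+ng^{-1}(\delta^{-2/n})\big\}.$$

Here $h\in\mathbb R^{n_x+n_u}$, $M\in\mathbb R^{n\times(n_x+n_u)}$ and $W_t=MS_tM^\top$. These are the half-spaces, ellipsoids ($M=I$) and cylinders of [1]. All of them contain the origin.

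**Remark 2.** We have corrected two entries of [1]. The lower left block of $K^e$ is $-K$, because $\eta_t=(x_t-z_t)-(x_t-\hat x_t)$. The matrix $\Sigma_0$ has off-diagonal blocks, because both halves of $e_0$ equal $x_0-\mu_0$.

**Lemma 3.** *Under Assumption 1, $e_t\sim\mathcal{SG}(0,\Sigma_t)$ and $\Pr\{K^ee_t\in\mathcal E_t\}\ge1-\delta$.*

*Proof.* Fix $\lambda$. Unrolling (4) and (5) gives deterministic vectors $a,b_j,c_j$ such that

$$\lambda^\top e_t=a^\top(x_0-\mu_0)+\sum_{j=0}^t\big(b_j^\top w_j+c_j^\top\epsilon_j\big),$$

$$\|\lambda\|_{\Sigma_t}^2=\sigma_0^2\|a\|^2+\sum_{j=0}^t\big(\sigma_w^2\|b_j\|^2+\sigma_\epsilon^2\|c_j\|^2\big).$$

In $\mathbb E\exp(\lambda^\top e_t)$, apply Assumption 1 conditionally for $j=t,\dots,0$, and then to $x_0$. This proves the first claim. Replacing $\lambda$ by $D^\top\lambda$ shows that $De_t\sim\mathcal{SG}(0,D\Sigma_tD^\top)$ for every matrix $D$. Lemma 1, with $D=K^e$ or $D=MK^e$, gives the second claim. ∎

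### 4.3 MPC problem and closed-loop properties

A *plan* is a sequence $(z_{0|t},v_{0|t},\dots,z_{H-1|t},v_{H-1|t},z_{H|t})$ with $z_{i+1|t}=Az_{i|t}+Bv_{i|t}$. Plans form a vector space. The feasible set $\mathcal F_t$ consists of the plans with

$$z_{0|t}=z_t,\qquad (z_{i|t},v_{i|t})\in(\mathcal X\times\mathcal U)\ominus\mathcal E_{t+i}\quad(0\le i<H),\qquad z_{H|t}\in\mathcal Z_f .$$

At time $t$, the controller solves

$$\min_{\mathcal F_t}\ \sum_{i=0}^{H-1}\ell\big(z_{i|t}+A_K^i\eta_t,\ v_{i|t}+KA_K^i\eta_t\big)+\ell_f\big(z_{H|t}+A_K^H\eta_t\big). \tag{6}$$

This is the problem of [1] after eliminating the predicted state $\bar x_{i|t}=z_{i|t}+A_K^i\eta_t$. As there, the definition of the controller presupposes that a minimizer $p_t$ is selected, measurably, whenever $\mathcal F_t\neq\emptyset$. Its first input is applied as $v_t$ in (3).

The next two assumptions are those of [1].

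**Assumption 2 (Terminal ingredients).** For all $z\in\mathcal Z_f$, $t\in\mathbb N$ and $x\in\mathbb R^{n_x}$:

- a. $A_Kz\in\mathcal Z_f$;
- b. $(z,Kz)\in(\mathcal X\times\mathcal U)\ominus\mathcal E_t$;
- c. $\ell(x,Kx)+\ell_f(A_Kx)\le\ell_f(x)$.

**Assumption 3 (Quadratic cost).** $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $\ell_f(x)=\|x\|_P^2$, with $Q,R,P\succ0$.

These assumptions alone do not imply a cost bound (Section 5.2). The argument that [1] takes from [7] assumes a compact input set. We need only the following weaker condition.

**Assumption 4.** At least one of the following holds:

- a. $\mathcal U$ is bounded;
- b. $\mathcal X$, $\mathcal U$ and $\mathcal Z_f$ are convex;
- c. $K$ and $P$ are the LQR gain and cost, so that $P=Q+A_K^\top PA$ and $K^\top R=-A_K^\top PB$.

Case c is the design suggested in [1]. It places no restriction on the sets.

**Theorem 1 (Closed-loop properties).** *Let Assumptions 1 and 2 hold, and let (6) be feasible at $t=0$. Then (6) is feasible at all times, and the closed loop satisfies (2). If Assumptions 3 and 4 also hold, then*

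$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,\ell(x_t,u_t)\le\kappa(\sigma_w)+\kappa(\sigma_\epsilon) \tag{7}$$

*for the $\mathcal K_\infty$ function $\kappa(\sigma)=4\gamma^2\sigma^2+4b\gamma\sigma$. The constant $\gamma>0$ depends only on $A,B,C,K,L,Q,R,P$. In case a, $b\ge0$ depends only on $A,B,Q,R,P,H,\mathcal U$. In cases b and c, $b=0$.*

*Proof.* **Recursive feasibility.** Form $q_{t+1}$ from $p_t$ by deleting $(z_t,v_t)$ and appending $(Kz_{H|t},A_Kz_{H|t})$. By Assumptions 2a and 2b, $q_{t+1}\in\mathcal F_{t+1}$.

**Chance constraints.** Feasibility gives $(z_t,v_t)+\mathcal E_t\subseteq\mathcal X\times\mathcal U$ for every noise realization. Hence (2) follows from (4) and Lemma 3.

**Performance.** For a plan $p$, let

$$\|p\|_\star^2=\sum_{i=0}^{H-1}\ell(z_{i|t},v_{i|t})+\ell_f(z_{H|t})$$

be its nominal cost. By Assumption 3, this norm comes from an inner product. Let $f_t$ be the plan that starts at $\eta_t$ and follows the feedback $K$. The objective of (6) is then $\|p+f_t\|_\star^2$. Using Assumption 2c once at the end of $p_t$, and $H$ times along $f_t$, gives

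$$\ell(z_t,v_t)\le\|p_t\|_\star^2-\|q_{t+1}\|_\star^2,\qquad \|f_t\|_\star\le\|\eta_t\|_P . \tag{8}$$

For $t\ge1$, both $p_t$ and $q_t$ lie in $\mathcal F_t$, so $q_t-p_t$ is a plan starting at $0$. We claim that Lemma 2 yields

$$\|p_t\|_\star^2-\|q_t\|_\star^2\le\|\eta_t\|_P^2+2b\|\eta_t\|_P . \tag{9}$$

- *Case a.* Let $b<\infty$ bound the norm of all plans that start at $0$ and have inputs in $\mathcal U-\mathcal U$. Feasible plans have inputs in $\mathcal U$, since $0\in\mathcal E_{t+i}$. Thus $\langle f_t,q_t-p_t\rangle\le b\|\eta_t\|_P$.
- *Case b.* Each tightened set is an intersection of translates of $\mathcal X\times\mathcal U$. So $\mathcal F_t$ is convex, and the second part of Lemma 2 applies.
- *Case c.* The LQR identities give, for all $x,z,v$,
$$x^\top Qz+(Kx)^\top Rv=x^\top Pz-(A_Kx)^\top P(Az+Bv).$$
Summing along the horizon shows that $f_t$ is orthogonal to every plan starting at $0$.

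This proves (9). Summing (8) and (9) gives, for every noise realization,

$$\sum_{t=0}^{T-1}\ell(z_t,v_t)\le\|p_0\|_\star^2+\sum_{t=1}^{T-1}\big(\|\eta_t\|_P^2+2b\|\eta_t\|_P\big). \tag{10}$$

Here $\|p_0\|_\star^2$ is the deterministic optimal value at $t=0$, because $\eta_0=0$.

It remains to take expectations. Lemmas 1a and 3 give $\mathbb E\|e_t\|^2\le\operatorname{tr}\Sigma_t$. Since $A^e$ is Schur stable, this trace converges to a linear combination of $\sigma_w^2$ and $\sigma_\epsilon^2$. Both $\eta_t$ and $K^ee_t$ are linear in $e_t$, so there is a constant $\gamma$ as in the statement with

$$\limsup_{t\to\infty}\mathbb E\|\eta_t\|_P^2\le\rho^2,\qquad
\limsup_{t\to\infty}\mathbb E\,\ell(K^ee_t)\le\rho^2,\qquad
\rho:=\gamma\sqrt{\sigma_w^2+\sigma_\epsilon^2}.$$

By (4), $\ell(x_t,u_t)\le2\ell(z_t,v_t)+2\ell(K^ee_t)$. Together with (10) and Jensen's inequality, this bounds the left side of (7) by

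$$2(\rho^2+2b\rho)+2\rho^2\le\kappa(\sigma_w)+\kappa(\sigma_\epsilon). \qquad ∎$$

**Remark 3.** Apart from Assumption 2, the proofs of feasibility and of (7) use only that each $\mathcal E_t$ contains $0$. They therefore also apply to the sets exactly as printed in [1]. They apply under the separate noise condition of [1] as well, with $\kappa(\sqrt2\,\cdot)$ in place of $\kappa$. We use an upper limit because the limit need not exist for time-varying noise. Appendix A shows that any quadratic upper bound on the optimal value can replace Assumption 4.

## 5 Counterexamples

Both examples satisfy all hypotheses printed in [1, Theorem 3]. Neither depends on the corrections in Remark 2.

### 5.1 Separate noise bounds do not give the chance constraints

Consider the scalar problem with

$$A=B=C=L=Q=R=H=1,\qquad K=-1,\qquad P=2.$$

Let $\mathcal X=(-\infty,4]$, $\mathcal U=\mathbb R$, $\mathcal Z_f=\{0\}$, $x_0=\mu_0=0$ and $\delta=e^{-4}$. Let the $w_t$ be independent standard Gaussians, and set $\epsilon_t=-w_t$. The separate conditional bounds hold with $\sigma_0=\sigma_w=\sigma_\epsilon=1$.

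Use the half-spaces with $h=(1,0)$. Recursion (5) gives $\|h\|_{S_t}^2\le2$, so the state constraint is tightened by at most $4$. Thus Assumption 2 holds, and the only feasible plan is zero. For $t\ge1$ we get $x_{t+1}=w_t-\epsilon_t=2w_t$, and

$$\Pr\{x_{t+1}\notin\mathcal X\}=\Pr\{w_t>2\}>0.022>\delta .$$

### 5.2 Without Assumption 4 the average cost can be infinite

In this example, the controller repeatedly postpones a growing input and then applies it.

**Data.** Let $A(s_1,s_2,s_3)=(s_2,s_3,0)$, $B=(0,0,1)^\top$, $C=L=I$, $K=0$ and $H=2$. Let $\mathcal X=\mathbb R^3$, $\mathcal U=\mathbb R$, $R=1$ and

$$\|s\|_Q^2=s_1^2+s_2^2+s_3^2-s_1s_3,\qquad \|s\|_P^2=s_1^2+2s_2^2+3s_3^2-s_1s_3 .$$

The terminal set consists of $0$, the points $(0,\frac12,\pm2)$, and the points

$$\big(\tfrac1n,\tfrac1{n+1},\pm(n+1)\big),\qquad\big(\tfrac1n,\pm n,0\big),\qquad(\pm n,0,0),\qquad n=2,3,\dots$$

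This set is closed and $A$-invariant, and $P=Q+A^\top PA$.

Let $x_0=\mu_0=0$, $w_t=0$ and $\epsilon_t=(0,0,\nu_t)$. Set $\nu_t=0$ if $t$ is zero or a power of two. At all other times, let the $\nu_t$ be independent and uniform on $\{-10,10\}$. Assumptions 1–3 hold, and the zero plan is feasible at $t=0$.

**The MPC problem.** With $u_t=0$ for $t<0$, we have $x_t=z_t=(u_{t-3},u_{t-2},u_{t-1})$ and $\eta_t=\epsilon_t$. Write $(a,a')$ for the two planned inputs. Up to a constant, (6) minimizes

$$4a^2+4a'^2-u_{t-2}\,a-(u_{t-1}+\nu_t)\,a'\qquad\text{subject to }(u_{t-1},a,a')\in\mathcal Z_f,$$

and then $u_t=a$. There are three situations, with $n\ge2$.

1. Suppose $u_{t-1}=1/n$. Then $u_{t-2}=0$ if $n=2$, and $u_{t-2}=1/(n-1)$ otherwise. The best cost with $a=\pm n$ is within $2$ of $4n^2$. The best cost with $a=1/(n+1)$ is within $2$ of $4(n+1)^2-|\nu_t|(n+1)$. The second reference value minus the first equals $-2n-6$ if $|\nu_t|=10$, and $8n+4$ if $\nu_t=0$. Hence $u_t=1/(n+1)$ if $|\nu_t|=10$, and $u_t=\pm n$ if $\nu_t=0$.
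2. Suppose $u_{t-1}=\pm n$. Then $u_t=0$ is forced.
3. Suppose $u_{t-1}=0$. Then $u_t\in\{0,\frac12\}$. If also $u_{t-2}=0$ and $|\nu_t|=10$, the respective best costs are $0$ and $-3$, so $u_t=\frac12$.

**The average cost.** Let $N\ge8$ be a power of two. Since $\nu_N=0$, the input $u_N$ is an integer or $\frac12$. By situations 2 and 3, $u_t=\frac12$ for some $t\in[N,N+3]$. By situation 1, $u_{2N-1}=1/n$ for some $n\ge N-2$, and then $|u_{2N}|=n$. So for $2N<T\le4N$ and every noise realization,

$$\frac1T\sum_{t=0}^{T-1}\ell(x_t,u_t)\ge\frac{(N-2)^2}{4N}.$$

The average cost therefore tends to infinity.

## 6 Conclusion

With quadratic costs, the MPC problem of [1] is a nearest-point problem. Comparing its solution with the shifted previous plan gives the pathwise inequality (10) under bounded inputs, convex constraints, or the LQR design. The average cost bound then needs only second moments of the error. The sub-Gaussian tail bounds are needed only for the chance constraints. It would be interesting to know whether the same comparison works for nonlinear systems, where the offset depends on the plan.

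## Appendix A. Relation of Assumption 4 to earlier conditions

This appendix is not needed for Theorem 1.

The orthogonality used in case c is the classical completion of squares for the LQR. See [2] for the LQR parametrization in MPC, and [4] for the role of the LQR gain in indirect feedback.

Case a uses the fact that two predictions from the same state, with inputs in a bounded set, stay a bounded distance apart. In [7], the same fact is used to obtain a quadratic upper bound on the optimal value. Our proof also works from such a bound alone, however it was obtained.

**Corollary 1.** *In Theorem 1, replace Assumption 4 by the condition that the optimal value $J_t$ of (6) satisfies*

$$J_t\le c_0\big(1+\|\hat x_t\|^2+\|z_t\|^2\big)$$

*along the closed loop, for a deterministic constant $c_0$. Then (7) holds with $\kappa(\sigma)=c(\sigma+\sigma^2)$, where $c>0$ depends only on $c_0$ and $A,B,C,K,L,Q,R,P$.*

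*Proof.* Since $J_t=\|p_t+f_t\|_\star^2$ and $\hat x_t=z_t+\eta_t$, we have

$$\|p_t\|_\star\le\sqrt{J_t}+\|\eta_t\|_P\le c_1\big(1+\|z_t\|_Q+\|\eta_t\|_P\big).$$

For $t\ge1$, optimality and the triangle inequality give $\|p_t\|_\star-\|q_t\|_\star\le2\|\eta_t\|_P$. Using $r^2-s^2\le2r(r-s)$, we obtain

$$\|p_t\|_\star^2-\|q_t\|_\star^2\le4\|p_t\|_\star\|\eta_t\|_P\le\tfrac12\ell(z_t,v_t)+c_2\big(\|\eta_t\|_P+\|\eta_t\|_P^2\big),$$

where $c_1$ and $c_2$ depend only on $c_0,Q,P$. Use this in place of (9), and move the terms $\frac12\ell(z_t,v_t)$ to the left after summing. The result is

$$\sum_{t=0}^{T-1}\ell(z_t,v_t)\le2\|p_0\|_\star^2+2c_2\sum_{t=1}^{T-1}\big(\|\eta_t\|_P+\|\eta_t\|_P^2\big).$$

Taking expectations as in the proof of Theorem 1 gives the claim. ∎
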